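# QUASI EFFICIENT SOLUTIONS THAT CONVERGE TO THE EFFICIENT SET IN TAME MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider problems with $p\ge 2$ continuous objectives, a compact feasible set and the Pareto order. We ask which notions of quasi efficiency, given by free-disposal domination sets bounded away from the origin, have solution sets that converge exactly to the closure of the efficient set. We construct one sequence of domination sets, each a union of $p$ open convex polyhedra, that does so for every tame (for instance, semialgebraic) problem. Fewer than $p$ convex pieces never suffice, already for polynomial objectives on a box, even if the domination set may shrink as the distance between the compared points grows. For convex tame problems and sets independent of that distance, the least number of pieces is $p-1$. For notions that depend only on the largest gain and the largest loss, we give necessary and sufficient conditions for convergence on all tame problems, and on all convex tame problems.

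**Keywords.** Limit behavior; Multiobjective optimization; O-minimal structure; Quasi efficient solution.

## 1. INTRODUCTION

Quasi efficient solutions of multiobjective problems go back to Loridan [13]. A feasible point is kept unless another one improves it by more than a prescribed error, which grows with the distance between the two points. Later work described the error by coradiant sets [9], by improvement sets [2] and by the product of a function and a set [10, 12]. Gutiérrez [7] gathered these notions in one definition, where the improvements that count form an arbitrary set depending on the two points.

Such a notion should recover the exact solutions as the error vanishes. The typical conclusion in this direction is
$$E\subset\liminf_{m\to\infty}\mathrm{QE}_m\subset\limsup_{m\to\infty}\mathrm{QE}_m\subset \mathrm{WE},\tag{1.1}$$
where $E$, $\mathrm{WE}$ and $\mathrm{QE}_m$ are the sets of efficient, weak efficient and quasi efficient solutions (see [7, Corollary 4.2] and [10, 12]). Thus dominated points may survive in the limit. Approximate proper solutions address this defect through the dilating cones of Henig [11] or through bounded trade-offs (see [8, 14]), at the risk of discarding efficient points. For rational data, the scheme in [6] approximates the weak efficient set. As far as we know, no notion with a positive tolerance was known to converge to $\operatorname{cl}E$ for all polynomial problems on a box.

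We show that such notions exist and determine how complicated they must be. We work with the Pareto order, $p\ge2$ continuous objectives and compact feasible sets. Domination sets are free-disposal and bounded away from the origin, and they may shrink as the distance between the compared points grows. The results are the following.

1. One explicit sequence of unions of $p$ convex sets converges to $\operatorname{cl}E$ on every tame problem. No convexity, regularity or properness is assumed, and sufficiently fine sampling and small noise are allowed (Theorem 3.1).
2. Every sequence of unions of fewer than $p$ convex sets fails on some polynomial problem on a box. For convex tame problems and sets independent of the distance, the threshold is $p-1$ (Theorem 5.2). The usual notions therefore fail however their parameters are tuned (Corollary 5.1).
3. For notions that depend only on the largest gain and the largest loss, convergence on all tame problems is equivalent to two explicit conditions. The accepted loss must become smaller than every power of the gain, and improvements must be accepted on $p$ widely separated scales (Theorem 5.1).

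Section 2 collects the notation and the facts on tame sets. Section 3 introduces the new notion and proves its convergence. Section 4 derives necessary conditions from families of test problems. Section 5 combines both parts.

## 2. PRELIMINARIES

Throughout, $p\geq 2$, $D=\mathbb R^p_+$, $\mathbf 1=(1,\dots,1)$, $e_p=(0,\dots,0,1)$, and $y\le z$ means $z-y\in D$. We use the Euclidean norm $\|\cdot\|$ in the decision space and the maximum norm $|\cdot|_\infty$ in the objective space. The distance to the empty set is $+\infty$. The set of minimal points of $B\subset\mathbb R^p$ is $\operatorname{Min}B$. If $B$ is compact, then $B\subset\operatorname{Min}B+D$.

The *gain* and the *loss* of $y\in\mathbb R^p$ are
$$g(y):=\max_i y_i,\qquad \ell(y):=\max_i(-y_i).$$
Both functions are sublinear, and
$$g(y)-(p-1)\ell(y)\le\sum_i y_i\le p\,g(y),\qquad \ell(y+z)\ge\ell(y)-g(z).\tag{2.1}$$

We study the problem
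$$\operatorname{Min}\{f(x):x\in S\},\tag{P}$$
where $S\subset\mathbb R^n$ is nonempty and compact and $f:S\to\mathbb R^p$ is continuous. Its efficient set $E:=f^{-1}(\operatorname{Min}f(S))$ is nonempty. We call (P) *convex* if $S$ and all $f_i$ are convex. We call it a *box problem* if $f$ is polynomial and $S$ is a box in $\mathbb R^n$ with $n\le p$.

**Definition 2.1.** [7, Definition 3.1] Let $C:S\times S\rightrightarrows\mathbb R^p$. A point $x\in S$ is *quasi efficient*, written $x\in\mathrm{QE}(f,S,C)$, if $f(x)-f(u)\notin C(u,x)$ for all $u\in S\setminus\{x\}$.

We call (P) *tame* if the graph of $f$ is definable in a polynomially bounded o-minimal structure on the real field. Polynomial boundedness means that each definable function of one variable is bounded by a power near $+\infty$. Semialgebraic problems are tame, and so are problems with real analytic objectives on a box [4].

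We use the following facts (see [3, Chapters 3 and 4]), with $\dim\emptyset=-\infty$.

(T1) Sets described from definable sets by first order formulas are definable. Each definable set is a finite union of locally closed definable sets.

(T2) Closures and definable injections preserve dimension, and the dimension of a finite union is the largest of the dimensions. A definable subset of $\mathbb R^k$ has dimension $k$ if and only if it has an interior point, and its boundary has dimension less than $k$. A definable subset of $\mathbb R^2$ of dimension at most one has only finitely many infinite vertical sections.

(T3) The discontinuity points of a definable function on a nonempty set $A$ form a set of dimension less than $\dim A$.

The next lemma is a form of the Łojasiewicz inequality.

**Lemma 2.1.** *In a polynomially bounded o-minimal structure, the following statements hold.*

*(i) Let $h:(0,1/2]\to(0,1]$ be definable and bounded away from zero on compact sets. Then there is an integer $M\geq1$ such that $h(\sigma)\ge\sigma^M$ for all $\sigma$.*

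*(ii) Let $h:(0,1/2]^2\to(0,1]$ be definable and nondecreasing in its second variable. Then there are $M\geq1$ and $\varepsilon_0\in(0,1/2]$ such that $h(\varepsilon,\sigma)\ge\sigma^M$ whenever $0<\sigma\le\varepsilon\le\varepsilon_0$.*

*Proof.* (i) Polynomial boundedness gives the inequality for small $\sigma$. Increasing $M$ gives it on the rest of the interval.

(ii) By (T2) and (T3), there is $\varepsilon_0$ such that, for each $\varepsilon\le\varepsilon_0$, the function $h$ is continuous at $(\varepsilon,\sigma')$ for all but finitely many $\sigma'$. Given $\sigma$, take such a $\sigma'<\sigma$. Monotonicity shows that $h$ is bounded away from zero near $(\varepsilon,\sigma)$. By compactness, part (i) applies to $\sigma\mapsto\inf\{h(\varepsilon,\sigma):\min\{\sigma,\varepsilon_0\}\le\varepsilon\le\varepsilon_0\}$. □

## 3. A MULTILEVEL QUASI EFFICIENCY NOTION

We first fix the class of notions under study.

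**Definition 3.1.** An *error map* is a mapping $\Phi:(0,\infty)\rightrightarrows\mathbb R^p$ with nonempty values such that
$$\Phi(r)+D=\Phi(r),\qquad 0\notin\operatorname{cl}\Phi(r),\qquad \Phi(r)\subset\Phi(r')\quad(0<r'\le r).$$
We write $\mathrm{QE}(f,S,\Phi)$ for the quasi efficient set given by $C(u,x)=\Phi(\|u-x\|)$, $u\neq x$. A constant error map is identified with its value.

An error map is a *trade-off rule* if the truth of $y\in\Phi(r)$ depends only on $r$, $g(y)$ and $\ell(y)$.

A sequence $(\Phi_m)$ *converges on* (P) if the inner and outer limits of the sets $\mathrm{QE}(f,S,\Phi_m)$ both equal $\operatorname{cl}E$. As $S$ is compact, this is convergence in Hausdorff distance.

**Remark 3.1.** (i) If $y\in\Phi(r)$ and $g(y)\le t$, then $t\mathbf 1\in\Phi(r)$. Hence $\inf\{g(y):y\in\Phi(r)\}$ is positive. We call this number the *tolerance* of $\Phi(r)$.

(ii) Let $\Phi$ be a trade-off rule and $y\in\Phi(r)$. If $g(y')\ge g(y)$ and $\ell(y')\le\ell(y)$, then $y'\in\Phi(r)$. To see this, replace each vector by $(g,\dots,g,-\ell)$ and use free disposal.

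(iii) Loridan's approximate and quasi solutions correspond to trade-off rules of the form $\Phi(r)=(\delta+\varepsilon r)\mathbf 1+D$. Other trade-off rules are $\{y\in D:|y|_\infty>\delta+\varepsilon r\}$ and the approximate Geoffrion rule
$$\{y:g(y)-\varepsilon>M\max\{\ell(y)+\varepsilon,0\}\},\qquad \varepsilon,M>0.\tag{3.1}$$

The following example shows why losses must be accepted.

**Example 3.1.** Let $f(x)=(x_1,x_2)$, and let $S\subset\mathbb R^3$ consist of $(-1,0,1)$ and the points $(s,-s,0)$ and $(s,-2s,1)$, $s\in[0,1]$. Every point $(s,-s,0)$ is dominated, so $E\subset\{x_3=1\}$. If $s>0$, the points that dominate $(s,-s,0)$ lie at distance at least $1$ and offer a gain of at most $s$. Hence, for any error map with values in $D$, this point is quasi efficient when $s$ is small. No sequence of such maps converges on this problem.

We will accept losses on several scales at once.

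**Definition 3.2.** Let $N\ge2$ be an integer. An *$N$-ladder* is a list of pairs $(t_1,s_1),\dots,(t_j,s_j)$, called *rungs*, such that
$$0<t_1\le 1/N,\qquad 0<s_k\le t_k\quad\text{and}\quad 0<t_{k+1}\le s_k^N\quad(1\le k<j).$$
It is *long* if $j=p$ and $s_p=-t_p$. It is *short* if $j=p-1$ and $s_{p-1}=0$.

An $N$-ladder is also an $N'$-ladder for $2\le N'\le N$. The next lemma says that one ladder detects all points that are far from $E$, whatever the number of variables.

**Lemma 3.1.** *Let (P) be tame. There is an integer $N\ge2$ with the following property. Let $\varepsilon\in(0,1/2]$, and consider a long $N$-ladder with $t_1\le\varepsilon^N$. If (P) is convex, the ladder may be short instead. Then, for each $x\in S$ with $\operatorname{dist}(x,E)\ge\varepsilon$, there are $u\in S$ and a rung $(t_k,s_k)$ such that*
$$g(f(x)-f(u))\ge t_k,\qquad \ell(f(x)-f(u))\le s_k.\tag{3.2}$$

*Proof.* Put $Y:=f(S)$ and $Z:=f(\{x\in S:\operatorname{dist}(x,E)\ge\varepsilon\})$. For $z\in Y+D$, define
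$$d(z):=\max\{g(z-y):y\in Y,\ y\le z\}.$$
The set $Z$ is compact, and $d>0$ on $Z$. Let $j$ be the number of rungs.

*Step 1.* We find a compact set $B_j\subset Z$ and a function $d_j$, positive and continuous on $Z\setminus B_j$, such that
$$\dim\operatorname{Min}B_j\le j-2.\tag{3.3}$$

Suppose first that $j=p$. For $z\in\mathbb R^p$, let
$$d_p(z):=\max_{y\in Y}\min_i(z_i-y_i),\qquad W:=\{z:d_p(z)=0\},\qquad B_p:=Z\cap W.$$
The function $d_p$ is continuous, nondecreasing, and nonnegative on $Y+D$. Since $d_p(z+t\mathbf 1)=d_p(z)+t$, the linear map $\pi(z):=(z_i-z_p)_{i<p}$ is injective on $W$.

If (3.3) fails, then by (T2) there is $z\in\operatorname{Min}B_p$ such that $\pi(z)$ is interior to $\pi(\operatorname{Min}B_p)$. Take $y\in Y$ with $y\le z$ and $y\ne z$, and put $z_\theta:=z-\theta(z-y)$ for $0<\theta<1$. As $y\le z_\theta\le z$, we have $z_\theta\in W$. For small $\theta$, the injectivity of $\pi$ on $W$ gives $z_\theta\in\operatorname{Min}B_p$. This contradicts the minimality of $z$.

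Suppose now that (P) is convex and $j=p-1$. Write $z_{-i}$ for $z$ with its $i$th coordinate deleted. On the closed convex set $P_i:=\{z_{-i}:z\in Y+D\}$, the function
$$\varphi_i(w):=\min\{y_i:y\in Y,\ y_{-i}\le w\}$$
is finite, convex, nonincreasing and lower semicontinuous. Moreover,
$$d(z)=\max_i\,(z_i-\varphi_i(z_{-i})),\qquad z\in Y+D.$$
Let $\Sigma_i$ be the closure of the set of discontinuity points of $\varphi_i|_{\operatorname{bd}P_i}$. By (T2) and (T3), $\dim\Sigma_i\le p-3$.

We claim that $\varphi_i$ is continuous at each $w\in P_i\setminus\Sigma_i$. At interior points this follows from convexity. Let $w$ be a boundary point and $P_i\ni w_m\to w$. Choose $c_m\ge0$ with $w_m-c_m\mathbf 1\in\operatorname{bd}P_i$. Then $c_m\to0$, since otherwise $w$ would be interior. Thus $\varphi_i(w_m)\le\varphi_i(w_m-c_m\mathbf 1)\to\varphi_i(w)$, and lower semicontinuity proves the claim.

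We can therefore take $d_j:=d$ and $B_j:=\{z\in Z:z_{-i}\in\Sigma_i\text{ for some }i\}$. Each map $z\mapsto z_{-i}$ is injective on $\operatorname{Min}B_j$, which gives (3.3).

*Step 2.* Put $Z_j:=Z$. Going down from $k=j$, define $Z_{k-1}:=\operatorname{cl}\operatorname{Min}B_k$. For $1\le k<j$, let $d_k:=d$, and let $B_k$ be the closure of the set of discontinuity points of $d|_{Z_k}$. By (3.3) and (T3), $\dim Z_k\le k-1$ for $k<j$. Hence
$$Z_0=\emptyset,\qquad B_k\subset Z_{k-1}+D\quad(1\le k\le j).\tag{3.4}$$

For $\sigma>0$, the function $d_k$ is positive and continuous on the compact set $\{z\in Z_k:\operatorname{dist}(z,B_k)\ge\sigma\}$. All these sets form definable families in $(\varepsilon,\sigma)$. Apply Lemma 2.1(ii) to the infimum of $d_k$ on this set, truncated at $1$. We obtain $M$ and $\varepsilon_0$ such that, for all $k$,
$$d_k(z)\ge\sigma^M\quad\text{if }z\in Z_k,\ \operatorname{dist}(z,B_k)\ge\sigma,\ 0<\sigma\le\varepsilon\le\varepsilon_0.\tag{3.5}$$

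*Step 3.* Assume that $\varepsilon\le\varepsilon_0$, and take $N:=2M+1$. Put $z:=f(x)$, $\sigma_0:=\varepsilon$, $\sigma_k:=s_k$ for $1\le k<j$, and $\sigma_j:=0$. Then
$$\sigma_k\le t_k\le\sigma_{k-1}^N\le\sigma_{k-1}/2\qquad(1\le k\le j).$$
Let $k$ be the least index such that $z+\sigma_k\mathbf 1\in Z_k+D$. It exists because $z\in Z_j$, and $k\ge1$ because $Z_0=\emptyset$. Choose $z'\in Z_k$ with $z'\le z+\sigma_k\mathbf 1$.

If some $b\in B_k$ satisfied $|b-z'|_\infty\le\sigma_{k-1}/2$, then $b\le z+\sigma_{k-1}\mathbf 1$. By (3.4), this would contradict the choice of $k$. So (3.5) yields
$$d_k(z')\ge(\sigma_{k-1}/2)^M\ge2\sigma_{k-1}^N\ge t_k+\sigma_k.$$
Let $f(u)$ attain the maximum that defines $d_k(z')$. If $k=p$, then $z-f(u)\ge t_p\mathbf 1$, which gives (3.2). Otherwise $s_k=\sigma_k$, $f(u)\le z'$ and $g(z'-f(u))\ge t_k+\sigma_k$, and (3.2) follows from $z\ge z'-\sigma_k\mathbf 1$.

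To cover all $\varepsilon\le1/2$, take an integer $a\geq 1$ with $2^{-a}\le\varepsilon_0$, replace $N$ by $aN$, and apply the case just proved to $\varepsilon^a$. □

The next lemma protects the efficient points.

**Lemma 3.2.** *Let (P) be tame. There are an integer $M\geq1$ and compact sets $E_\sigma$, $\sigma\in(0,1/2]$, which increase to $E$ as $\sigma\downarrow0$, such that for every $\sigma$:*

*(i) each point of $E$ lies within $\sigma/2$ of $E_{\sigma^M}$;*

*(ii) if $x\in E_\sigma$, $u\in S$ and $g(f(x)-f(u))\ge\sigma$, then $\ell(f(x)-f(u))\ge\sigma^M$;*

*(iii) if $x,u\in S$ and $\|x-u\|<\sigma^M$, then $|f(x)-f(u)|_\infty<\sigma$.*

*Proof.* Write $E$ as a finite union of locally closed definable sets $A$. Let $E_\sigma$ be the union of the compact sets $\{x\in\operatorname{cl}A:\operatorname{dist}(x,\operatorname{cl}A\setminus A)\ge\sigma\}$. Since each $\operatorname{cl}A\setminus A$ is closed, the sets $E_\sigma$ increase to $E$. Consider the following functions of $\sigma$:
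$$\tfrac12\sup\{\rho\le1/2:\text{each point of }E\text{ lies within }\sigma/2\text{ of }E_\rho\},$$
$$\inf\{\ell(f(x)-f(u)):x\in E_\sigma,\ u\in S,\ g(f(x)-f(u))\ge\sigma\},$$
$$\inf\{\|x-u\|:x,u\in S,\ |f(x)-f(u)|_\infty\ge\sigma\}.$$
They are definable and nondecreasing. The first is positive because $E$ is totally bounded. The other two are positive by compactness, using the efficiency of $x$ for the second. Truncate them at $1$ and apply Lemma 2.1(i). □

We now define the new domination sets. For $\varepsilon\in(0,1/2]$, $L>1$ and an integer $J\ge1$, put $\tau_i:=\varepsilon^{L^i}$ and
$$C_J(\varepsilon,L):=\bigcup_{k=1}^{J}\Big\{y\in\mathbb R^p:\sum_i y_i>\tau_{2k-1},\quad y_i>-\tau_{2k}\text{ for all }i\Big\}.$$
This is a constant error map and a union of $J$ open convex polyhedra.

**Theorem 3.1.** *Let (P) be tame and $J=p$, or let (P) be tame and convex and $J=p-1$. There is $L_0$, depending on the problem, such that the following holds for all $L\ge L_0$ and $\varepsilon\in(0,1/2]$.*

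*Put $\rho:=\tau_{2J+1}$. Let $S'\subset S$ contain a point within $\rho$ of each point of $S$, and let $f':S'\to\mathbb R^p$ satisfy $|f'-f|_\infty\le\rho$ on $S'$. Then the Hausdorff distance between $\mathrm{QE}(f',S',C_J(\varepsilon,L))$ and $E$ is at most $\varepsilon$.*

*In particular, $(C_p(1/m,m))_{m\ge2}$ converges on every tame problem, and $(C_{p-1}(1/m,m))_{m\ge2}$ converges on every convex tame problem.*

*Proof.* Take $N$ and $M$ from Lemmas 3.1 and 3.2. As $\tau_{i+1}=\tau_i^L$ and $\tau_i\le1/2$, there is $L_0$, independent of $\varepsilon$, such that
$$2\tau_{i+1}<\big(\tau_i/(8p)\big)^{\max\{M,N\}}\qquad(i\ge0,\ L\ge L_0).\tag{3.6}$$
Put $\eta:=\tau_{2J}/2$, so that $\rho<(\eta/4)^M$. If $x',u'\in S'$ lie within $\rho$ of $x,u\in S$, respectively, then Lemma 3.2(iii) gives
$$|(f'(x')-f'(u'))-(f(x)-f(u))|_\infty\le\eta.\tag{3.7}$$

Let $x\in S'$ satisfy $\operatorname{dist}(x,E)\ge\varepsilon$. Put $t_k:=2\tau_{2k-1}$ for $k\le J$ and $s_k:=\tau_{2k}/4$ for $k<J$. By (3.6), these numbers determine an $N$-ladder with $t_1\le\varepsilon^N$, long if $J=p$ and short if $J=p-1$. Take $u$ and $k$ from Lemma 3.1, and let $u'\in S'$ lie within $\rho$ of $u$. By (2.1), (3.6) and (3.7), the vector $y':=f'(x)-f'(u')$ satisfies
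$$\ell(y')\le\tau_{2k}/4+\eta<\tau_{2k},\qquad \sum_i y_i'>2\tau_{2k-1}-p\tau_{2k}>\tau_{2k-1}.$$
Hence $u'\ne x$, and $x$ is not quasi efficient.

Conversely, each point of $E$ lies within $\varepsilon/2$ of some $x\in E_{\varepsilon^M}$. Take $x'\in S'$ within $\rho\le\varepsilon/2$ of $x$. Suppose that $f'(x')-f'(u')$ belongs to the $k$th piece of $C_J(\varepsilon,L)$ for some $u'\in S'$. By (2.1), (3.6) and (3.7), the vector $y:=f(x)-f(u')$ satisfies
$$g(y)\ge\sigma:=\tau_{2k-1}/(2p),\qquad \ell(y)<2\tau_{2k}<\sigma^M.$$
Since $\sigma\le\varepsilon^M$, we have $x\in E_\sigma$, which contradicts Lemma 3.2(ii). Thus $x'$ is quasi efficient. □

**Remark 3.2.** (i) For these sets and tame problems, the outer bound $\mathrm{WE}$ in (1.1) becomes $\operatorname{cl}E$. If $S'$ is finite, the quasi efficient set is found by pairwise comparisons. The theorem does not estimate $L_0$, and we make no claim of computational efficiency.

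(ii) Unions of sets defined by widely separated pairs of thresholds were used by Gabrielov and Vorobjov [5] to approximate the homotopy type of a definable set by a compact one. The shape of $C_J(\varepsilon,L)$ follows that idea.

## 4. NECESSARY CONDITIONS FOR CONVERGENCE

A set $C\subset\mathbb R^p$ *accepts* the pair $(t,s)$ if it contains a vector $y$ with $g(y)\le t$ and $\ell(y)\ge s$. It accepts a ladder if it accepts every rung. We consider three conditions on a sequence $(\Phi_m)$ of error maps. Each is required to hold for every integer $N\ge2$ and all $m\ge m_0(N)$.

**(F)** If $y\in\Phi_m(1/N)$ and $g(y)\le N$, then $\ell(y)<(g(y)/N)^N$.

**(L)** The set $\Phi_m(N)$ accepts a long $N$-ladder.

**(L′)** The set $\Phi_m(N)$ accepts a short $N$-ladder.

Ladders will be produced by the following lemma.

**Lemma 4.1.** *Let $N\geq2$, and let $C$ be a value of an error map such that $\ell(y)\le g(y)$ whenever $y\in C$ and $g(y)\le1$. Let $(j,c)=(p,1)$ (resp. $(j,c)=(p-1,0)$). For $s\in[0,1]^{j-1}$, put*
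$$s_0:=1,\qquad t_k:=(s_{k-1}/4)^N\quad(1\le k\le j),\qquad s_j:=-c\,t_j.\tag{4.1}$$
*Suppose that, for every $s$, the set $C$ accepts at least one of the pairs $(t_k,s_k)$, $1\le k\le j$. Then $C$ accepts a long (resp. short) $N$-ladder.*

*Proof.* We choose $s_1,\dots,s_{j-1}\in(0,1]$ in turn so that $(t_k,s_k)$ is not accepted and $(t_k,s_k/4)$ is accepted. Given $s_1,\dots,s_{k-1}$, let $a$ be the supremum of the numbers $\sigma$ such that $(t_k,\sigma)$ is accepted. By assumption, $a\le t_k$.

Suppose that $a\le0$. Set $s_k=\dots=s_{j-1}=\sigma$, where $\sigma\in(0,1]$ is so small that $(\sigma/4)^N$ is below the tolerance of $C$. Then none of the $j$ pairs is accepted, a contradiction. So $a>0$, and we take $s_k:=2a$.

After these choices, the last pair $(t_j,s_j)$ must be accepted. The pairs $(t_k,s_k/4)$, $k<j$, followed by this last pair, form the required ladder. □

**Theorem 4.1.** *Let $(\Phi_m)$ be a sequence of error maps.*

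*(i) If it converges on every box problem, then (F) and (L) hold.*

*(ii) If the maps are constant and the sequence converges on every convex semialgebraic problem, then (F) and (L′) hold.*

*Proof.* Fix $N\ge2$.

*Step 1: condition (F).* Fix $i\le p$. For $(t,v)\in[0,2N]\times[0,1]$, define
$$f_i(t,v):=2^{1-N}(t/N)^N w(v),\qquad f_l(t,v):=-t\quad(l\ne i).$$
In case (i), take $w(v):=(1+2v)^{N-1}$. In case (ii), take $w(v):=(1-2v/3)^{1-N}$; then $f_i$ is convex, because it comes from the perspective of $t^N$. In both cases, $w>0$, $w(0)=1$, and $w\ge2^{N-1}$ on $[3/4,1]$. Rescale the variables so that the feasible box has diameter at most $1/N$.

The point $(0,1)$ is efficient. So, for large $m$, there is a quasi efficient point $x=(t,v)$ with $t\le N$ and $v\ge3/4$. Suppose that $y\in\Phi_m(1/N)$ satisfies $\tau:=g(y)\le N$ and $y_i\le-(\tau/N)^N$. For $u:=(t+\tau,0)$, we have $f_l(x)-f_l(u)=\tau\ge y_l$ if $l\ne i$, and
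$$f_i(x)-f_i(u)\ge(t/N)^N-2^{1-N}((t+\tau)/N)^N\ge-(\tau/N)^N\ge y_i.$$
Thus $f(x)-f(u)\in\Phi_m(\|u-x\|)$, a contradiction. Doing this for each $i$ proves (F).

Since $N$ was arbitrary, (F) is now available for every exponent. In particular, for large $m$,
$$\ell(y)<g(y)/(3p)\quad\text{and}\quad\ell(y)\le g(y)^3\qquad\text{if }y\in\Phi_m(N),\ g(y)\le3p.\tag{4.2}$$

*Step 2: condition (L) in case (i).* Let $Q:=[0,1]^{p-1}$, $\kappa:=4^{-N-1}$ and
$$z(a):=(-a_1,\dots,-a_{p-1},\,a_1+\dots+a_{p-1}).$$
Put $a_0:=1$. For $1\le k<p$, let $a^{(k)}$ be $a$ with its $k$th coordinate replaced by zero, and let $a^{(p)}:=a$. Define
$$F^0(a):=z(a),\qquad F^k(a):=z(a^{(k)})-\kappa a_{k-1}^Ne_p\quad(1\le k\le p).$$
Each value $F^0(a)$, $a\in Q$, is dominated by $F^k(a)$, where $k$ is the first index with $a_k=0$, or $k=p$ if there is none.

We join these maps into one polynomial. Take polynomials $H_0,\dots,H_p$ with $H_k(l)=\delta_{kl}$ and $H_k'(l)=0$ for $l=0,\dots,p$. On $Q\times[0,p]$, set
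$$f(a,v):=\sum_{k=0}^pH_k(v)F^k(a)+A\prod_{k=0}^p(v-k)^2\,\mathbf 1.$$
The sum differs from $F^k(a)$ by $O((v-k)^2)$, uniformly in $a$. Hence $f(a,k)=F^k(a)$ and, for a large constant $A$,
$$f(a,v)\in F^k(a)+\operatorname{int}D\qquad\text{if }0<|v-k|\le1/2.$$
It follows that $E\subset\{v\ge1\}$. Stretch the last variable by the factor $2N$, so that $\{v=0\}$ and $\{v\ge1/2\}$ are at distance $N$.

By convergence and compactness, for large $m$ no point $x=(s,0)$, $s\in Q$, is quasi efficient. Let $u=(a,v)$ witness this. Let $k$ be an integer nearest to $v$, with $k\ge1$ if $v\ge1/2$. By free disposal,
$$y:=z(s)-F^k(a)\in\Phi_m(\|u-x\|).$$

Suppose that $k=0$. Then $a\ne s$ and $z(s-a)\in\Phi_m(\|s-a\|)$. Consider the box problem with objective $z$ on $[-2,2]^{p-1}$, in which every point is efficient. No point $b\in[-1,1]^{p-1}$ is quasi efficient for it, as the competitor $b-(s-a)$ shows. This is impossible for large $m$.

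So $k\ge1$ and $y\in\Phi_m(N)$. Put $t:=g(y)\in(0,p]$. Since $\sum_iy_i=\kappa a_{k-1}^N$, inequalities (2.1) and (4.2) give $t\le2\kappa a_{k-1}^N$. If $k\ge2$, then $a_{k-1}=s_{k-1}+y_{k-1}\le s_{k-1}+t$. If $k=1$, then $a_0=s_0=1$. In both cases,
$$t\le2\kappa(s_{k-1}^N+Nt).$$
As $2\kappa N\le1/2$, we get $t\le4\kappa s_{k-1}^N=t_k$, in the notation of (4.1).

If $k<p$, then $y_k=-s_k$, so $\ell(y)\ge s_k$. If $k=p$, then $\ell(y)\ge-t\ge-t_p$. Thus $\Phi_m(N)$ accepts $(t_k,s_k)$, and Lemma 4.1 gives (L).

*Step 3: condition (L′) in case (ii).* Now let $Q:=[0,1]^{p-2}$, which is a point if $p=2$. Put $a_0:=1$, $\kappa:=32^{-N}/(6p^2)$ and
$$z(a):=\Big(-a_1,\dots,-a_{p-2},\ \sum_{i=1}^{p-2}(a_i+a_i^2),\ 0\Big).$$
Let $S\subset\mathbb R^p\times\mathbb R$ be the convex hull of the following points, where $a\in Q$:

- type $0$: $(z(a),1)$;
- type $k$, $1\le k\le p-1$: $(z(a)-\kappa a_{k-1}^{3N}e_p,\,0)$, with $a_k=0$ if $k\le p-2$.

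The set $S$ is compact, convex and semialgebraic. Let $f$ be the projection onto $\mathbb R^p$. As in Step 2, each point of type $0$ is dominated. So is each convex combination that gives positive weight to such a point. Hence $E\subset\mathbb R^p\times\{0\}$, and for large $m$ no point of type $0$ is quasi efficient.

Given $s\in Q$, put $b_i:=s_i^{1/3}$ and $x:=(z(b),1)$. Choose $u\in S$ with $y:=f(x)-f(u)\in\Phi_m(N)$, and put $t:=g(y)\in(0,2p]$. Write $u$ as the mean of a random generating point with finitely many values and parameter $a$. Then
$$y_{p-1}+\sum_{i=1}^{p-2}(1+2b_i)y_i=-V,\qquad V:=\mathbb E\|a-b\|^2.$$
The coefficients on the left are at least $1$, and their sum is at most $3p$. Therefore $\ell(y)\ge0$, $V\le3p\,\ell(y)$, and $y_i\le3p\,\ell(y)$ for $i\le p-1$. By (4.2), it follows that $V<t$ and $t=y_p$.

Some type $k\ge1$ contributes at least $t/p$ to $y_p$. Let $\mu$ be the probability of that type. Since $a_{k-1}^{3N}\le8^N(s_{k-1}^N+\|a-b\|^2)$, we obtain
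$$t\le p\kappa8^N(\mu s_{k-1}^N+V)\le\frac{4^{-N}}{6p}(\mu s_{k-1}^N+t).$$
Consequently $3p\,t\le\mu t_k$, and in particular $t\le t_k$.

If $k=p-1$, then $(t_{p-1},0)$ is accepted, because $\ell(y)\ge0$. If $k\le p-2$, then $a_k=0$ on type $k$, and so
$$3p\,t\,b_k^2\le\mu b_k^2\le V\le3p\,\ell(y).$$
Together with $\ell(y)\le t^3$, this gives $b_k\le t$, and then $\ell(y)\ge b_k^3=s_k$. Thus $(t_k,s_k)$ is accepted, and Lemma 4.1 gives (L′). □

**Remark 4.1.** Step 3 iterates the device behind the classical example of a compact convex set in $\mathbb R^3$ whose efficient set is not closed (see [1]).

## 5. CHARACTERIZATION OF THE CONVERGENT NOTIONS

For constant trade-off rules, the conditions of Section 4 are also sufficient. For rules that depend on the distance, we use the following version of (F), again for every $N\ge2$ and all $m\ge m_0(N)$.

**(F\*)** If $r>0$, $y\in\Phi_m(r)$ and $g(y)\le\min\{N,Nr\}$, then $\ell(y)<(g(y)/N)^N$.

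**Theorem 5.1.** *Let $(\Phi_m)$ be a sequence of trade-off rules.*

*(i) If the rules are constant, the following are equivalent: the sequence converges on every tame problem; it converges on every box problem; (F) and (L) hold.*

*(ii) If the rules are constant, the sequence converges on every convex tame problem if and only if (F) and (L′) hold.*

*(iii) In general, (F\*) and (L) hold if and only if, on every tame problem with Lipschitz objectives, the sequence converges and each efficient point is eventually quasi efficient.*

*Proof.* Theorem 4.1 gives all the necessity statements except that of (F\*). For the latter, fix $N$ and $i$. On $[0,1]$, let $f_i(v):=v^N$ and $f_l(v):=-Nv$ for $l\ne i$. The point $0$ is efficient. Suppose that $y\in\Phi_m(r)$ satisfies $v:=g(y)/N\le\min\{1,r\}$ and $y_i\le-v^N$. Then $f(0)-f(v)\in y+D\subset\Phi_m(v)$, so $0$ is not quasi efficient. This cannot happen for large $m$, which proves (F\*).

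For sufficiency, fix a problem of the relevant class and $\varepsilon\in(0,1/2]$. Take $N$ from Lemma 3.1 and an integer $N'\ge\max\{N,\varepsilon^{-N},\operatorname{diam}S\}$. For large $m$, the set $\Phi_m(N')$ accepts an $N'$-ladder, which is short in case (ii) and long otherwise. If $\operatorname{dist}(x,E)\ge\varepsilon$, then Lemma 3.1 and Remark 3.1(ii) give $u\ne x$ with
$$f(x)-f(u)\in\Phi_m(N')\subset\Phi_m(\|u-x\|).$$
Hence the outer limit of the quasi efficient sets is contained in $\operatorname{cl}E$.

Now let $x\in E$, and choose $\sigma$ with $x\in E_\sigma$. Consider any vector $y=f(x)-f(u)$, $u\in S$, with $g(y)>0$. By Lemma 3.2(ii) and the boundedness of $f$,
$$\ell(y)\ge\min\{g(y),\sigma\}^M\ge(g(y)/N)^N\qquad\text{and}\qquad g(y)\le N$$
for a sufficiently large $N$, independent of $u$. If $f$ is Lipschitz, we may also assume that $g(y)\le N\|u-x\|$. For large $m$, condition (F) in cases (i) and (ii), or (F\*) in case (iii), shows that no such $y$ belongs to $\Phi_m(\|u-x\|)$. Vectors with $g(y)\le0$ never belong to it. So $x$ is eventually quasi efficient, and the inner limit contains $\operatorname{cl}E$. □

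The next result concerns arbitrary error maps, not only trade-off rules.

**Theorem 5.2.** *Let $J\ge1$ be an integer.*

*(i) The following statements are equivalent.*

- *(a) $J\ge p$.*
- *(b) Some sequence of constant error maps, each a union of at most $J$ convex sets, converges on every tame problem.*
- *(c) Some sequence of error maps, all of whose values are unions of at most $J$ convex sets, converges on every box problem.*

*(ii) Some sequence of constant error maps, each a union of at most $J$ convex sets, converges on every convex tame problem if and only if $J\ge p-1$.*

*Proof.* Theorem 3.1 gives (a)⇒(b) and the sufficiency in (ii). The implication (b)⇒(c) is clear.

For the remaining statements, apply Theorem 4.1 with $N=3$ and fix a large $m$. The set $C:=\Phi_m(3)$ accepts a $3$-ladder with $j$ rungs, where $j=p$ in (i) and $j=p-1$ in (ii). By (F),
$$C\text{ accepts no pair }(s,s^2/2)\text{ with }0<s\le1/3.\tag{5.1}$$
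Choose $y^k\in C$ with $g(y^k)\le t_k$ and $\ell(y^k)\ge s_k$, for $1\le k\le j$. If $J<j$, then two of these vectors, $y^k$ and $y^l$ with $k<l$, lie in the same convex piece. So $y:=s_ky^k+(1-s_k)y^l\in C$. Since $t_l\le s_k^3$ and $s_k\le t_k\le1/3$, we have
$$g(y)\le s_kt_k+t_l\le s_k,\qquad \ell(y)\ge s_k^2-t_l\ge s_k^2/2.\tag{5.2}$$
This contradicts (5.1). □

**Corollary 5.1.** *Suppose that each value of each error map $\Phi_m$ is of one of the following kinds:*

- *(a) a convex set;*
- *(b) a sum $G+K$, where $G\subset D$ and $K$ is closed under sums and positive multiples;*
- *(c) a set whose accepted pairs form a convex subset of $\mathbb R^2$.*

*Then $(\Phi_m)$ fails to converge on some box problem. If $p\ge3$ and the maps are constant, it also fails on some convex semialgebraic problem.*

*Proof.* Otherwise, as in the previous proof, some value $C$ satisfies (5.1) and accepts a $3$-ladder with at least two rungs. Let $y^1$ and $y^2$ be as above. Case (a) was treated there.

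In case (b), write $y^1=a+b$ with $a\in G$ and $b\in K$. Then $b\le y^1$, so $g(b)\le t_1$ and $\ell(b)\ge s_1$. The vector $y^2+s_1b\in C$ satisfies (5.2) with $k=1$ and $l=2$.

In case (c), the pairs $(t_1,s_1)$ and $(t_2,-t_2)$ are accepted. So is their convex combination with weights $s_1$ and $1-s_1$, and hence so is $(s_1,s_1^2/2)$.

Each case contradicts (5.1). □

**Remark 5.1.** (i) Kind (b) includes the error maps $h(r)G+D$ with $G\subset D$, which are of the form studied in [10, 12, 13]. It also includes the error maps $h(r)G+\operatorname{int}K$ behind the Henig proper quasi efficiency of [7, Definition 4.2], when one dilating cone $K$ is chosen at each stage. Rule (3.1) is of kind (c). The parameters may vary with $m$ in any way.

(ii) Tameness cannot be dropped. Suppose that $(\Phi_m)$ converges on all box problems. By (L), there are an index $i$, a subsequence $(m_k)$ and vectors $y^k\in\Phi_{m_k}(1)$ such that $y^k_i<0$ and $t_k:=g(y^k)\le1/2$ decreases strictly to zero. Choose a $C^\infty$ function $\psi$ on $[0,1/2]$ that vanishes at $0$, is positive elsewhere, and satisfies $\psi(t_k)\le-y_i^k$.

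Let $S:=\{-1/2\}\cup[0,1/2]$ and $f(-1/2):=0$. For $t\ge0$, put $f_i(t):=\psi(t)$ and $f_l(t):=-t$, $l\neq i$. The isolated point $-1/2$ is efficient. However, $f(-1/2)-f(t_k)\ge y^k$, so it is not quasi efficient for any $\Phi_{m_k}$. Thus no sequence of error maps converges on all problems (P).
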